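# Combining Combined Forecasts: a Pairwise Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Fernandes (2026) on averaging the forecasts of experts who have already consulted one another. That result says that regular networks are the most efficient, that stars are asymptotically the least efficient trees, and that Poisson random graphs retain a relative distortion when expected degree has a positive finite limit but not when it vanishes or diverges. The proof looks at two experts at a time and asks whether they are linked. For a fixed network, this gives in a few lines a stronger upper bound, valid for all connected networks. For a random network, it gives an exact formula from which the three regimes can be read off. No graph-theoretic inequality, local weak limit or uniform integrability argument is needed. A separate short argument shows that the star is the unique least efficient network at every size $n\ge3$.

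*JEL Classification:* C53, D83, D85.

*Keywords:* forecast combination, communication networks, extremal graphs, random graphs.

## 1. Introduction

A decision-maker who averages the reports of several experts gives the same weight to each report. If the experts have talked to each other first, she need not give the same weight to each original forecast, since some forecasts reach her through many reports. Fernandes (2026) measures the resulting loss of precision by a network statistic $Q$ and determines how it varies across networks. This paper shows that his conclusions follow from an elementary comparison of pairs of experts.

As an illustration, place three experts on a line and let each report the average of the forecasts he sees, including his own. The reports use the weight vectors on the left below. The matrix on the right lists their inner products, which we call *overlaps*.

$$
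\begin{aligned}
w_1&=(1/2,\ 1/2,\ 0)\\
w_2&=(1/3,\ 1/3,\ 1/3)\\
w_3&=(0,\ 1/2,\ 1/2)
\end{aligned}
\qquad\qquad
\begin{pmatrix}1/2&1/3&1/4\\ 1/3&1/3&1/3\\ 1/4&1/3&1/2\end{pmatrix}
$$

The statistic $Q$ is the average entry, here $19/54$, against $1/3$ without communication. Two features of the example hold in every network. An expert's overlaps with himself and his neighbors add up to at most $1$, and two unlinked experts have overlap at most $1/4$. These two facts are the whole proof of the upper bound on $Q$. The same division handles Poisson random graphs, because two weight vectors are independent once we know whether their owners are linked.

The source states its findings as a series of propositions, and we write F$k$ for its Proposition $k$. By its main theorem we mean the results announced in its abstract: the variance formula F2, the extremal results F3–F5, and the random graph result F10. Propositions 1, 2 and 4 below prove these in full. Propositions 3 and 5 are complements that the main proof does not use. They identify the extremal networks exactly and treat preferential attachment.

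## 2. Literature review and contribution

The information structure comes from the work on forecast combination of Bates and Granger (1969) and Winkler (1981). Communication is one step of the averaging process of DeGroot (1974), whose long-run accuracy is studied by Golub and Jackson (2010). Bullo, Fagnani and Franci (2020) consider finitely many steps with independent errors. They write the variance of the average opinion as the squared norm of a vector of column averages and characterize when it tends to zero.

The closest work is Fernandes (2026), which contains the only earlier proofs of the upper bound and of the three regimes that we know. His upper bound replaces each degree in the denominators of $Q$ by $2$. It then converts walks into squared degrees following Fiol and Garriga (2009) and applies the inequality of de Caen (1998). The estimate deteriorates as links are added, so it is stated for trees. For Poisson random graphs he treats the three regimes separately, using isolated nodes, a Galton–Watson local limit, and concentration of degrees. Each case also requires uniform integrability in order to pass to second moments.

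Our contribution is to replace both arguments by calculations with overlaps. The variance formula and the lower bound were already simple, and our proofs of them are essentially his.

Several other ingredients have precedents. Computing negative moments by integrating a generating function goes back at least to Chao and Strawderman (1972). The sum over links in the proof of Proposition 3 is an analogue of the heterogeneity index of Estrada (2010), which uses inverse square roots of degrees and is also extremal at regular graphs and stars. The Cauchy–Schwarz step in that proof is the classical bound of $n$ on Laplacian eigenvalues (Anderson and Morley, 1985); see Goldberg (2015) for a related application to irregularity. The recurrence for squared degrees in the proof of Proposition 5 is familiar from random trees (Zhang, 2017). All of these steps are derived where they are used.

## 3. Model

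The model is that of Fernandes (2026).

*Forecasts.* There are $n\ge2$ experts. Given an unknown $\theta$, their forecasts $x=(x_1,\dots,x_n)$ are jointly normal with mean $\theta\mathbf 1$ and covariance matrix
$$\Sigma=\sigma^2\left[(1-\rho)I+\rho\mathbf 1\mathbf 1'\right],\qquad 0\le\rho<1.$$

*Network.* The network is a symmetric zero-one matrix $A$ with $A_{ii}=1$. Expert $i$ sees the forecasts in $N_i=\{j:A_{ij}=1\}$. His degree $d_i=|N_i|$ counts himself, so $d_i\ge2$ in a connected network. A *link* is a pair $\{i,j\}$ with $i\ne j$ and $A_{ij}=1$. A network is *regular* if all degrees are equal. It is a *star* if one hub is linked to all other experts and there are no further links.

*Reports.* Under a flat prior, an expert's posterior mean weights the forecasts he sees in proportion to $\Sigma_{N_i}^{-1}\mathbf 1$. These weights are equal, because $\mathbf 1$ is an eigenvector of every principal submatrix of $\Sigma$. Expert $i$ therefore reports $w_i\cdot x$, where $w_i\in\mathbb R^n$ is the uniform probability vector on $N_i$.

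## 4. Main Results

This section treats fixed networks. All proofs are in Appendix A, and they require no auxiliary lemmas.

### 4.1. The CCF Estimator and Pairwise Overlaps

**Definition 1** (Fernandes, 2026). The *combining combined forecasts* (CCF) estimator and its network statistic are
$$\hat\theta=\frac1n\sum_i w_i\cdot x,\qquad Q=\frac1{n^2}\sum_{i,j}\frac{(A^2)_{ij}}{d_id_j}.$$

Each term of $Q$ is an overlap:
$$q_{ij}:=w_i\cdot w_j=\frac{|N_i\cap N_j|}{d_id_j}=\frac{(A^2)_{ij}}{d_id_j}.$$
Let $S=\sum_i w_i$. Its coordinates $S_k=\sum_{i\in N_k}1/d_i$ add up to $n$, so
$$n^2Q=\sum_{i,j}q_{ij}=\|S\|^2=n+\|S-\mathbf 1\|^2.\tag{1}$$

**Proposition 1.** *For every network, $\mathbb E\hat\theta=\theta$ and $\operatorname{Var}\hat\theta=\sigma^2[\rho+(1-\rho)Q]$.*

This is F2. It reduces the comparison of networks to the comparison of their average overlaps.

### 4.2. Bounds and Extremal Networks

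**Proposition 2.** *Every connected network satisfies*
$$\frac1n\le Q\le\frac14+\frac1{2n}.$$
*Every regular network has $Q=1/n$. The star on $n\ge3$ nodes has $Q=Q_n^*$, where*
$$Q_n^*=\frac1{n^2}\left[\frac{2n-1}{n}+\frac{n-1}{2}+\frac{(n-1)(n-2)}4\right].$$
*Consequently, as $n\to\infty$, all limit points of $Q$ along connected networks lie in $[0,1/4]$. Regular networks attain the limit $0$, and stars attain the limit $1/4$.*

This contains F3–F5. The upper bound in F3 is $\frac14+\frac1n-\frac1{n^2}$ and is asserted only for trees. Since $\frac1{2n}\le\frac1n-\frac1{n^2}$ for $n\ge2$, Proposition 2 improves that bound and removes the restriction.

The constant $1/4$ is the maximum of $(d-1)/d^2$. Two unlinked experts who each see $d$ forecasts can share at most $d-1$ of them, because each sees his own forecast and the other does not. Their overlap is largest when $d=2$, as it is for two leaves of a star.

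### 4.3. Exact Extremes, Perturbations and Components

The last expression in (1) also identifies the extremal networks at each size.

**Proposition 3.** *Every network on $n\ge3$ nodes, connected or not, satisfies $1/n\le Q\le Q_n^*$. The lower bound is attained exactly when every component is regular. The upper bound is attained exactly by the star.*

This supplies the tight bound for arbitrary connected networks that the source leaves open after F3. It also replaces the case-by-case computations behind F6–F8.

- For $n\ge4$, reattaching a leaf of a star to another leaf, or linking two leaves, produces a network that is not a star. Hence $Q$ strictly falls (F6).
- For $n\ge4$, deleting a link from a cycle or a complete network leaves a connected irregular network. Hence $Q$ strictly rises (F7).
- A union of regular components has $Q=1/n$ (F8).

Finally, experts in different components have zero overlap. A union of stars of sizes $m_1,\dots,m_K\ge3$ therefore has $n^2Q=\sum_k m_k^2Q^*_{m_k}$, which is F9.

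## 5. Random Networks

### 5.1. Poisson Random Graphs

Suppose that each possible link is present independently with probability $p=p_n$, and put $\lambda_n=(n-1)p_n$.

**Proposition 4.** *As $n\to\infty$:*

1. *If $\lambda_n\to0$, then $n\,\mathbb EQ\to1$.*
2. *If $\lambda_n\to\lambda\in(0,\infty)$, then $n\,\mathbb EQ\to c(\lambda)\in(1,\infty)$, where, for $Z$ Poisson with mean $\lambda$,*
$$c(\lambda)=1+\mathbb E\left[\frac{Z}{1+Z}\right]\mathbb E\left[\frac{Z}{(1+Z)(2+Z)}\right].$$
3. *If $\lambda_n\to\infty$, then $n\,\mathbb EQ\to1$.*

This is F10, with the constant in a form that makes $c(\lambda)>1$ evident. Evaluating the two expectations gives
$$c(\lambda)=1+\frac{(\lambda-1+e^{-\lambda})\left(\lambda-2+(\lambda+2)e^{-\lambda}\right)}{\lambda^3}.$$
The distortion $c(\lambda)-1$ thus behaves like $\lambda^2/12$ for small $\lambda$ and like $1/\lambda$ for large $\lambda$.

### 5.2. Preferential Attachment

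Fix $m\ge1$ and start from a complete network on $m_0\ge\max\{m,2\}$ nodes. Each new node links to $m$ distinct earlier nodes. We read the attachment rule as follows: given the past, the probability that an earlier node is among those chosen is proportional to its current number of links. For $m>1$ this does not determine the joint law of the choices, and the result holds for any such law.

**Proposition 5.** *In this model, $\mathbb EQ=\Theta\big((\log n)/n\big)$.*

This is the rate in F11. The source derives it from the limiting degree distribution, the order of the maximum degree, and a formula for the degrees of neighbors. Our proof uses one-step expectations and Jensen's inequality.

## 6. Conclusion

The statistic $Q$ is an average of overlaps between pairs of experts. Separating linked from unlinked pairs bounds this average in a fixed network and computes its expectation exactly in a Poisson random graph. This proves the main theorem of Fernandes (2026) and shows that its restriction to trees is unnecessary. The argument relies on equal precisions and a single round of communication, and we make no claim beyond that setting.

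## Appendix A. Proofs of main results

### A.1. The main theorem

**Proof of Proposition 1.** We have $\hat\theta=S\cdot x/n$ and $S\cdot\mathbf 1=n$. Hence the mean is $\theta$, and by (1) the variance is $S'\Sigma S/n^2=\sigma^2[\rho+(1-\rho)Q]$. ∎

**Proof of Proposition 2.** Identity (1) gives $Q\ge1/n$. In a regular network $S=\mathbf 1$, so equality holds.

For the upper bound, fix $i$. Since $|N_i\cap N_j|\le d_j$, we always have $q_{ij}\le1/d_i$. The $d_i$ terms with $j\in N_i$ therefore add up to at most $1$. If $j\notin N_i$, then $N_i\cap N_j$ contains neither $i$ nor $j$. With $d=\min\{d_i,d_j\}$, this gives
$$q_{ij}\le\frac{d-1}{d^2}\le\frac14,$$
the last step being $(d-2)^2\ge0$. There are at most $n-2$ such $j$, so $\sum_jq_{ij}\le1+(n-2)/4$. Summing over $i$ and dividing by $n^2$ gives $Q\le\frac14+\frac1{2n}$.

In a star, each of the $2n-1$ ordered pairs involving the hub has overlap $1/n$. Each of the $n-1$ leaves has overlap $1/2$ with itself and $1/4$ with each of the other $n-2$ leaves. Adding these gives $Q=Q_n^*$, which tends to $1/4$. ∎

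**Proof of Proposition 4.** Take $n\ge3$, let $B$ be binomial with parameters $n-2$ and $p$, and put
$$a_n=\mathbb E\frac1{1+B},\qquad b_n=\mathbb E\frac1{2+B}.$$
By symmetry, $n\,\mathbb EQ=\mathbb Eq_{11}+(n-1)\mathbb Eq_{12}$. Since $q_{11}=1/d_1$, the first term is $(1-p)a_n+pb_n$.

Given $A_{12}$, the vectors $w_1$ and $w_2$ depend on disjoint sets of possible links and are independent. The conditional mean of $q_{12}$ is thus the inner product of their conditional means. If $A_{12}=0$, the first two coordinates of these means are $(a_n,0)$ and $(0,a_n)$. If $A_{12}=1$, they are $(b_n,b_n)$ for both. In either case symmetry spreads the remaining mass evenly over the other $n-2$ coordinates. Hence
$$n\,\mathbb EQ=(1-p)\left[a_n+\frac{n-1}{n-2}(1-a_n)^2\right]+p\left[b_n+\frac{n-1}{n-2}(1-2b_n)^2\right]+2\lambda_nb_n^2.\tag{2}$$

Suppose that $\lambda_n\to\infty$. Then
$$0\le b_n\le a_n=\mathbb E\int_0^1(1-t)^B\,dt=\int_0^1(1-pt)^{n-2}\,dt\le\frac1{\lambda_n}.$$
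Both brackets in (2) tend to $1$ and the last term tends to $0$. This proves part 3.

Suppose that $\lambda_n\to\lambda\in[0,\infty)$. Then $p\to0$, and $B$ converges in distribution to a Poisson variable $Z$ with mean $\lambda$. The functions being averaged are bounded, so $a_n\to a=\mathbb E\frac1{1+Z}$ and $b_n\to b=\mathbb E\frac1{2+Z}$. From $\lambda\Pr(Z=k)=(k+1)\Pr(Z=k+1)$ we get $\lambda b=\mathbb E\frac Z{1+Z}=1-a$. Thus (2) tends to
$$a+(1-a)^2+2b(1-a)=1+(1-a)(2b-a)=1+\mathbb E\left[\frac Z{1+Z}\right]\mathbb E\left[\frac Z{(1+Z)(2+Z)}\right].$$
This equals $1$ if $\lambda=0$, and it is finite and greater than $1$ if $\lambda>0$. This proves parts 1 and 2. For $\lambda>0$, the closed form in Section 5.1 follows from $a=(1-e^{-\lambda})/\lambda$ and $b=(1-a)/\lambda$. ∎

### A.2. The complements

**Proof of Proposition 3.** Let $E$ be the set of links, and put
$$u_i=\frac1{d_i},\qquad z=S-\mathbf 1,\qquad H=\sum_{\{i,j\}\in E}(u_i-u_j)^2.$$
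By (1), $n^2Q=n+\|z\|^2$. Since $z_k=\sum_{i\in N_k}(u_i-u_k)$, every vector $y$ satisfies
$$z\cdot y=-\sum_{\{i,j\}\in E}(u_i-u_j)(y_i-y_j).\tag{3}$$

*Lower bound.* If every component is regular, then $z=0$. Conversely, if $z=0$, then (3) with $y=u$ gives $H=0$, so linked nodes have equal degrees.

*Upper bound.* Take $y=z$ in (3). By Cauchy–Schwarz and $\sum_kz_k=0$,
$$\|z\|^4\le H\sum_{i<j}(z_i-z_j)^2=nH\|z\|^2,$$
so $\|z\|^2\le nH$.

Label the nodes so that $d_1\le\dots\le d_n$, and charge each term of $H$ to the endpoint with the smaller label. Node $n$ is charged nothing. Put $\delta=\frac12-\frac1n>0$. For $j>i$ we have $1/n\le u_j\le u_i$, so a node $i$ with $d_i\ge2$ is charged at most
$$(d_i-1)\left(\frac1{d_i}-\frac1n\right)^2=\frac{d_i-1}{d_i^2}\left(1-\frac{d_i}n\right)^2\le\frac14\left(1-\frac2n\right)^2=\delta^2.$$
Isolated nodes are charged nothing. Hence $\|z\|^2\le n(n-1)\delta^2$.

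The star attains this value, since its vector $z$ equals $(n-1)\delta$ at the hub and $-\delta$ at each leaf. Conversely, equality requires every $i<n$ to be charged exactly $\delta^2$. Then $d_i=2$, and the only link of $i$ leads to a node of degree $n$. The network is therefore a star. ∎

**Proof of Proposition 5.** Let $G_t$ be the network on the first $t$ nodes, labeled by arrival. Let $D_k(t)$ be the number of links of node $k$ in $G_t$, and let $e_t=\binom{m_0}2+m(t-m_0)$ be the total number of links. Given $G_t$, node $t+1$ links to $k$ with probability $mD_k(t)/(2e_t)$. The sum $M_t=\sum_kD_k(t)^2$ therefore satisfies
$$\mathbb E[M_{t+1}\mid G_t]=M_t+m^2+\sum_k\big(2D_k(t)+1\big)\frac{mD_k(t)}{2e_t}=\frac{e_{t+1}}{e_t}M_t+m(m+1).$$
Dividing by $e_{t+1}$, taking expectations and summing gives $\mathbb EM_n=\Theta(n\log n)$. In what follows, $A$, $d_i$ and $S_k$ refer to $G_n$.

*Upper bound.* All degrees are at least $2$, so $S_k\le d_k/2\le D_k(n)$. By (1), $n^2Q\le M_n$.

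*Lower bound.* Put $s=\lceil n/2\rceil$, with $n$ large enough that $s\ge m_0$ and $e_n\le3e_s$. Let $k\le s<t\le n$. Node $t$ starts with $m$ links. The step from $G_r$ to $G_{r+1}$ multiplies its expected number of links by $1+m/(2e_r)\le e_{r+1}/e_r$. Hence $\mathbb E[d_t\mid G_t]\le1+3m\le4m$, and Jensen's inequality gives $\mathbb E[1/d_t\mid G_t]\ge1/(4m)$.

The entry $A_{tk}$ is determined by $G_t$. Since links are never removed, $\mathbb E[A_{tk}\mid G_s]\ge mD_k(s)/(2e_n)$. It follows that
$$\mathbb E[S_k\mid G_s]\ge\sum_{t=s+1}^n\mathbb E\left[\frac{A_{tk}}{d_t}\,\middle|\,G_s\right]\ge\frac{n-s}{8e_n}D_k(s).$$
Squaring, applying Jensen's inequality again, and summing over $k\le s$ gives
$$n^2\,\mathbb EQ\ge\left(\frac{n-s}{8e_n}\right)^2\mathbb EM_s.$$
The ratio in parentheses tends to $1/(16m)$, so the right side has order $n\log n$. ∎
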